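# Least-squares resolution of the implicit Euler scheme for the Navier–Stokes system: large data and arbitrary initial guesses for small time steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemoine and Münch proved that a least-squares method, equivalent to a damped Newton method, solves each step of the implicit Euler scheme for the Navier–Stokes system when the data and the time step are small. We remove the smallness of the data, on any bounded open set. For small time steps, the scheme is uniquely solvable and the method converges quadratically from the first iterate, with absolute constants. This holds in 2D for all finite energy data. In 3D it holds, for forces of critical integrability, as long as the exact solution belongs to the Serrin class $L^8(0,T;L^4)$. Under the same assumptions, the least-squares functional has a single critical point in the whole energy space. Consequently, the conjugate gradient method and a safeguarded damped Newton method converge from every initial guess. For an arbitrary time step and finite energy data, we bound the number of steps at which these conclusions may fail.

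**Mathematics Subject Classification** 35Q30 · 49M15 · 65K10 · 65M12

## 1 Introduction–motivation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded open set, with no assumption on its boundary. We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norms. The closures of the solenoidal test fields in $L^2(\Omega)^d$ and $H^1_0(\Omega)^d$ are denoted by $H$ and $V$, and $V'$ carries the norm dual to $\|\nabla\cdot\|_2$. For $w\in V$, set
$$\langle Ay,w\rangle=\int_\Omega\nabla y:\nabla w,\qquad \langle B(y,z),w\rangle=-\int_\Omega (y\cdot\nabla w)\cdot z .$$
Throughout, $\nu>0$, $u_0\in H$ and $F\in L^2(0,T;V')$. The Navier–Stokes system with no-slip condition reads
$$u'+\nu Au+B(u,u)=F\ \text{ in }(0,T),\qquad u(0)=u_0. \tag{1}$$
On a subdivision $0=t_0<\dots<t_N=T$ with steps $h_n=t_{n+1}-t_n$, the implicit Euler scheme is
$$y^0=u_0,\qquad \frac{y^{n+1}-y^n}{h_n}+\nu Ay^{n+1}+B(y^{n+1},y^{n+1})=f^n:=\frac1{h_n}\int_{t_n}^{t_{n+1}}F. \tag{2}$$
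Unless otherwise stated, $h_n=\delta t=T/N$. Each step is a steady problem
$$y\in V,\qquad \mathcal F(y):=\alpha y+\nu Ay+B(y,y)-f-\alpha g=0, \tag{3}$$
with $\alpha=1/h_n$, $f=f^n$ and $g=y^n$.

Let $\|w\|_\alpha^2=\alpha\|w\|_2^2+\nu\|\nabla w\|_2^2$, and let $\|\cdot\|_*$ be the dual norm. Bristeau, Pironneau, Glowinski, Periaux and Perrier [1] proposed to solve (3) by applying a conjugate gradient method to
$$E(y)=\tfrac12\|\mathcal F(y)\|_*^2. \tag{4}$$
Lemoine and Münch [6] minimize $E$ along the Newton direction. For a fixed $m\ge1$, their algorithm is
$$y_{k+1}=y_k-\lambda_kY_k,\qquad D\mathcal F(y_k)Y_k=\mathcal F(y_k),\qquad \lambda_k\in\operatorname*{argmin}_{\lambda\in[0,m]}E(y_k-\lambda Y_k). \tag{5}$$
For $y_0=g\in V$ and $\alpha$ large, they prove that (5) converges, quadratically after finitely many iterates [6, Theorem 1]. They then obtain convergence at all steps of (2), for $u_0\in V$ and small data. For $d=2$, they assume that the number
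$$\mathcal R:=\frac K{\nu^2},\qquad K:=\|u_0\|_2^2+\frac1\nu\|F\|^2_{L^2(0,T;V')}, \tag{6}$$
is small [6, Theorem 2]. Alternatively, on a $C^2$ domain, they assume that $\nu^{-d}(\|F\|^2_{L^2(0,T;L^2)}+\nu\|\nabla u_0\|_2^2)$ is small [6, Theorems 4 and 6]. Their description of the critical points of $E$ is confined to a ball on which $D\mathcal F$ is coercive.

Several other works are close to ours.

- The case $\alpha=0$ is studied in [8], and in a local form, for small data, in [10, Theorem 6.3].
- Convergence from any initial guess is proved in [7] for a space-time functional. There the linearized problem is parabolic, hence always invertible. This argument is not available for (3).
- The Picard iteration, which is not a descent method for $E$, converges globally for small data. Its combination with Newton's method is analyzed in [11].
- Bounds in $H^1$ for (2) are proved in [16] for $d=2$ and large regular data on $C^2$ domains. For $d=3$ they are proved in [5], for small solutions or short times.
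- A semi-implicit scheme with $u_0\in H$ is analyzed in [9] on convex polygons.

This work has two objectives. The first is to describe $E$ on the whole of $V$. The second is to remove the smallness assumptions of [6], together with the regularity of $\Omega$ and the condition $u_0\in V$.

The paper is organized as follows. Section 2 concerns (3). Suppose that the convection term, linearized at a solution $\bar y$, has norm less than $2\sqrt2/3$. We show that $E'(y)\cdot(y-\bar y)\ge\theta E(y)$ for some $\theta>0$ and **every** $y\in V$, whether or not $D\mathcal F(y)$ is invertible (Proposition 1). We deduce that two descent methods converge from every initial guess. We also give a criterion for (5) to converge quadratically from the first iterate. These facts are gathered in Theorem 1.

Section 3 applies Theorem 1 to (2), for data of any size.

- For $d=2$, it applies at every step under an explicit restriction on $\delta t$ (Theorem 2). It also applies at every step of any subdivision, once at most $C\mathcal R^2$ nodes have been added (Theorem 3).
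- For $d=3$, it applies at every step for $\delta t$ small, provided that $u\in L^8(0,T;L^4)$ and $F\in L^4(0,T;V')+L^{4/3}(0,T;L^2)$ (Theorem 4).
- With no assumption on $\delta t$ or $u$, it applies at all steps $n\ge1$ except at most $C\mathcal R^2$ if $d=2$, and at most $CK\nu^{-5/2}\delta t^{-1/2}$ if $d=3$ (Theorem 5).

Section 4 lists what remains open.

## 2 Analysis of the least-squares functional for the steady equation

In this section $\alpha>0$, $f\in V'$ and $g\in H$. Problem (3) has at least one solution, by the Galerkin argument of [15, Chapter III, Section 4]. That argument needs no regularity of $\Omega$, since $V$ embeds compactly in $L^4(\Omega)^d$.

### 2.1 Technical preliminary results

The operator $\mathcal A=\alpha I+\nu A$ is the Riesz isometry of $(V,\|\cdot\|_\alpha)$, whose scalar product is denoted by $(\cdot,\cdot)_\alpha$. For $y,w\in V$ we have $\langle B(y,w),w\rangle=0$ and
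$$\mathcal F(y+w)=\mathcal F(y)+D\mathcal F(y)w+B(w,w),\qquad D\mathcal F(y)w=\mathcal Aw+B(y,w)+B(w,y). \tag{7}$$
Thus $E$ is a continuous polynomial of degree at most four. Its gradient for $(\cdot,\cdot)_\alpha$ is denoted by $\nabla E$.

We use Ladyzhenskaya's inequality [15, Chapter III, Section 3]:
$$\|w\|_4^4\le2^{d-1}\|w\|_2^{4-d}\|\nabla w\|_2^d,\qquad w\in V. \tag{8}$$
It gives $\|w\|_4\le\ell\|w\|_\alpha$, where $\ell^2:=2\alpha^{-(4-d)/4}\nu^{-d/4}$.

**Definition 1.** We set $\gamma=\ell^2\nu^{-1/2}$ and, for $y\in V$,
$$\sigma(y)=\frac{\ell\,\|y\|_4}{\sqrt\nu},\qquad \tau(y)=\sup_{\|w\|_\alpha\le1}-\langle B(w,y),w\rangle,\qquad \kappa(y)=\sup_{\|w\|_\alpha\le1}\|B(y,w)+B(w,y)\|_*.$$

Explicitly,
$$\sigma(y)^4=\frac{4\|y\|_4^4}{\alpha\nu^3},\quad \gamma=\frac2{\nu\sqrt\alpha}\quad(d=2);\qquad \sigma(y)^8=\frac{16\|y\|_4^8}{\alpha\nu^7},\quad \gamma=\frac2{\alpha^{1/4}\nu^{5/4}}\quad(d=3). \tag{9}$$
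Since $\|B(y,w)\|_{V'}\le\|y\|_4\|w\|_4$ and $\|\cdot\|_*\le\nu^{-1/2}\|\cdot\|_{V'}$, we have
$$\sigma(w)\le\gamma\|w\|_\alpha,\qquad \gamma\|B(y,w)\|_*\le\sigma(y)\sigma(w). \tag{10}$$
It follows that
$$\tau\le\sigma,\qquad \tau\le\kappa\le2\sigma,\qquad \tau(y+w)\le\tau(y)+\sigma(w).$$

The next lemma is [6, Lemma 3, Propositions 2 and 5], with $\tau$ in place of the upper bound $\tau_d$ used there.

**Lemma 1.** *Let $z\in V$ satisfy $\tau(z)<1$. Then $D\mathcal F(z)$ has an inverse of norm at most $(1-\tau(z))^{-1}$, and*
$$(1-\tau(z))\|y-z\|_\alpha\le\|\mathcal F(y)-\mathcal F(z)\|_*\qquad\forall y\in V. \tag{11}$$
*In particular, a solution $\bar y$ of (3) with $\tau(\bar y)<1$ is the only solution.*

*Proof.* We have $\langle D\mathcal F(z)w,w\rangle\ge(1-\tau(z))\|w\|_\alpha^2$, so the Lax–Milgram lemma gives the first claim. For $w=y-z$, (7) shows that the left-hand side equals $\langle\mathcal F(y)-\mathcal F(z),w\rangle$. This gives (11). □

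We come to the main observation of this section. Instead of testing $E'(y)$ against the Newton direction, which may not exist, we test it against $y-\bar y$.

**Proposition 1.** *Let $\bar y$ solve (3), with $\kappa:=\kappa(\bar y)<2\sqrt2/3$. Put $\theta=3-(1-\kappa^2)^{-1/2}>0$. Then, for every $y\in V$,*
$$E'(y)\cdot(y-\bar y)\ge\theta E(y),\qquad \|\nabla E(y)\|_\alpha\ge\frac{\theta(1-\kappa)}2\sqrt{2E(y)}. \tag{12}$$

*Proof.* Assume that $e=y-\bar y\neq0$. Set $r=\mathcal A^{-1}\mathcal F(y)$ and $p=\mathcal A^{-1}D\mathcal F(\bar y)e$. By (7),
$$\mathcal F(y)=D\mathcal F(\bar y)e+B(e,e),\qquad D\mathcal F(y)e=D\mathcal F(\bar y)e+2B(e,e).$$
Using $\langle B(e,e),e\rangle=0$ and the definition of $\kappa$, we get
$$E'(y)\cdot e=2\|r\|_\alpha^2-(r,p)_\alpha,\qquad (r-p,e)_\alpha=0,\qquad \|p-e\|_\alpha\le\kappa\|e\|_\alpha. \tag{13}$$

Let $c=\sqrt{1-\kappa^2}$. Squaring the last inequality gives
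$$2(p,e)_\alpha\ge\|p\|_\alpha^2+c^2\|e\|_\alpha^2\ge2c\|p\|_\alpha\|e\|_\alpha .$$
By (13), $p$ and $r$ have the same component $a$ along $e/\|e\|_\alpha$, and we have just shown that $a\ge c\|p\|_\alpha$. Let $p^\perp$ and $r^\perp$ be their components orthogonal to $e$. Then $\|p^\perp\|_\alpha\le\kappa a/c$, so
$$(r,p)_\alpha\le a^2+\frac\kappa c\,a\|r^\perp\|_\alpha\le\frac12\Big(1+\frac1c\Big)\big(a^2+\|r^\perp\|_\alpha^2\big)=\frac12\Big(1+\frac1c\Big)\|r\|_\alpha^2.$$
Here we used that the quadratic form $(a,s)\mapsto a^2+tas$ has largest eigenvalue $\frac12(1+\sqrt{1+t^2})$.

Since $\|r\|_\alpha^2=2E(y)$, the first inequality in (12) follows from (13). The second follows from the first, because $(1-\kappa)\|e\|_\alpha\le\sqrt{2E(y)}$ by (11). □

In optimization, the first inequality in (12) is known as quasar-convexity (see [4]), and the second as the Polyak–Łojasiewicz inequality.

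### 2.2 Strongly convergent minimizing sequences for $E$

We begin with an argument of Newton–Kantorovich type (see [2]). The initial error is measured only in $L^4$, so that $E(y_0)$ may be arbitrarily large.

**Proposition 2.** *Let $\bar y$ solve (3), and let $y_0\in V$ satisfy*
$$\tau(\bar y)+4\sigma(y_0-\bar y)<1. \tag{14}$$
*Consider any iteration such that $E(y_{k+1})\le E(y_k-Y_k)$ whenever $D\mathcal F(y_k)$ is invertible, for instance (5). Then $D\mathcal F(y_k)$ is invertible for all $k$, the convergence is quadratic, and*
$$\|y_k-\bar y\|_\alpha\le2^{-2^k}\min\big(2\|y_0-\bar y\|_\alpha,\ \gamma^{-1}\big),\qquad k\ge1. \tag{15}$$

*Proof.* Put $\mu=1-\tau(\bar y)$, $e_k=y_k-\bar y$ and $s_k=\sigma(e_k)/\mu$. Suppose that $s_k\le1/4$, as is the case for $k=0$. Then $\tau(y_k)\le1-3\mu/4$, so $Y_k$ is well defined.

By (7), $D\mathcal F(y_k)(e_k-Y_k)=B(e_k,e_k)$. Lemma 1 and (10) yield
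$$\sigma(e_k-Y_k)\le\frac4{3\mu}\sigma(e_k)^2\le\frac13\sigma(e_k),$$
hence $\sigma(Y_k)\le\frac43\sigma(e_k)$. Moreover $\mathcal F(y_k-Y_k)=B(Y_k,Y_k)$, so (11) and (10) give
$$\gamma\mu\|e_{k+1}\|_\alpha\le\gamma\|\mathcal F(y_{k+1})\|_*\le\gamma\|B(Y_k,Y_k)\|_*\le2\sigma(e_k)^2.$$
Using (10) once more, we obtain
$$s_{k+1}\le2s_k^2,\qquad \gamma\|e_{k+1}\|_\alpha\le2s_k^2,\qquad \|e_{k+1}\|_\alpha\le2s_k\|e_k\|_\alpha\le\frac{2\gamma}\mu\|e_k\|_\alpha^2 .$$
By induction $2s_k\le2^{-2^k}$ for all $k$, and (15) follows. □

For a general $y_0$, nothing guarantees that $Y_k$ exists. In the spirit of Powell's hybrid method [12], we add the gradient direction to (5):
$$y_{k+1}\in\operatorname*{argmin}_{\mathcal S_k}E,\qquad \mathcal S_k=\{y_k-\lambda\nabla E(y_k):\lambda\ge0\}\cup\{y_k-\lambda Y_k:\lambda\in[0,m]\}. \tag{16}$$
The second set is omitted when $D\mathcal F(y_k)$ is not invertible.

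**Proposition 3.** *Let $\bar y$ solve (3), with $\kappa(\bar y)\le\kappa_0<2\sqrt2/3$. For every $y_0\in V$, some iterate $y_{k_0}$ of (16) satisfies (14), with $k_0\le C(\kappa_0)\gamma^2E(y_0)$. Hence (16) converges to $\bar y$, quadratically from the index $k_0$ on.*

*Proof.* Set
$$G=\nabla E(y_k),\qquad \rho_k=\gamma\sqrt{2E(y_k)},\qquad M=2+\frac{2\rho_k}{1-\kappa_0}.$$
By (10) and (11), $\sigma(y_k-\bar y)\le\rho_k/(1-\kappa_0)$. Thus $\|D\mathcal F(y_k)\|\le M$, and $\gamma\|G\|_\alpha\le M\rho_k\le M^2/2$. For $\lambda=1/(4M^2)$, (7) and (10) give
$$\begin{aligned}E(y_k-\lambda G)&\le E(y_k)-\lambda\|G\|_\alpha^2+\lambda^2\Big(\rho_k+\frac12\big(M+\lambda\gamma\|G\|_\alpha\big)^2\Big)\|G\|_\alpha^2\\&\le E(y_k)-\frac{\|G\|_\alpha^2}{8M^2}.\end{aligned}$$
By (12), it follows that $\rho_{k+1}^2\le\rho_k^2-c(\kappa_0)\rho_k^2/(1+\rho_k)^2$ with $c(\kappa_0)>0$.

As long as $\rho_k\ge(1-\kappa_0)^2/4$, each iterate therefore lowers $\rho_k^2$ by at least a positive constant depending only on $\kappa_0$. After at most $C(\kappa_0)\rho_0^2$ iterates, $\rho_k<(1-\kappa_0)^2/4$. Then $4\sigma(y_k-\bar y)<1-\kappa_0\le1-\tau(\bar y)$, and Proposition 2 applies. □

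We next consider the conjugate gradient method, which only requires solving Stokes problems. With $G_k=\nabla E(y_k)$ and $w_0=G_0$, it reads
$$y_{k+1}=y_k-\lambda_kw_k,\qquad w_{k+1}=G_{k+1}+\beta_kw_k. \tag{17}$$
Here $\lambda_k$ is the first positive local minimizer of $\lambda\mapsto E(y_k-\lambda w_k)$, and the iteration stops if $G_k=0$. For $\beta_k$ we use throughout either the Fletcher–Reeves formula or the Polak–Ribière formula:
$$\beta_k^{FR}=\frac{\|G_{k+1}\|_\alpha^2}{\|G_k\|_\alpha^2},\qquad \beta_k^{PR}=\frac{(G_{k+1},G_{k+1}-G_k)_\alpha}{\|G_k\|_\alpha^2}.$$

For general functions, the Polak–Ribière method may fail [14]. The proof below follows Zoutendijk [17] and Powell [13]. Powell assumes that the steps tend to zero; we derive this from the polynomial structure of $E$.

**Proposition 4.** *Let $\bar y$ solve (3), with $\kappa(\bar y)<2\sqrt2/3$. For every $y_0\in V$, the sequence (17) converges to $\bar y$ strongly in $V$.*

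*Proof.* If $G_k=0$, then $y_k=\bar y$ by Proposition 1. Assume that this never happens. The line search gives $(G_{k+1},w_k)_\alpha=0$, hence $(G_k,w_k)_\alpha=\|G_k\|_\alpha^2$. The nonnegative polynomial $\lambda\mapsto E(y_k-\lambda w_k)$ thus has a negative derivative at $0$. So $\lambda_k$ exists, and the polynomial decreases on $[0,\lambda_k]$. Put $\varepsilon_k=E(y_k)-E(y_{k+1})$, so that $\sum\varepsilon_k<\infty$.

By (11), there is $\varrho>0$ such that $E(y)\ge E(y_0)+1$ whenever $\|y-\bar y\|_\alpha\ge\varrho$. The iterates stay in the ball of center $\bar y$ and radius $\varrho$. On this ball $\nabla E$ is bounded and Lipschitz, with a constant $L$. For $0\le\lambda\le\lambda_k$,
$$\frac d{d\lambda}E(y_k-\lambda w_k)\le-\|G_k\|_\alpha^2+L\lambda\|w_k\|_\alpha^2 .$$
Hence $\lambda_k\ge\|G_k\|_\alpha^2/(L\|w_k\|_\alpha^2)$. Integrating up to this value gives
$$\sum_k\frac{\|G_k\|_\alpha^4}{\|w_k\|_\alpha^2}\le2L\sum_k\varepsilon_k<\infty. \tag{18}$$
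Suppose that $E(y_k)\not\to0$. Then $\inf_k\|G_k\|_\alpha>0$ by (12). We show that this contradicts (18).

*Fletcher–Reeves.* By orthogonality,
$$\frac{\|w_{k+1}\|_\alpha^2}{\|G_{k+1}\|_\alpha^4}=\frac1{\|G_{k+1}\|_\alpha^2}+\frac{\|w_k\|_\alpha^2}{\|G_k\|_\alpha^4}.$$
These quotients grow at most linearly in $k$, so the series in (18) diverges.

*Polak–Ribière.* Let $\zeta_k=y_{k+1}-y_k$ and $P_k(t)=E(y_k+t\zeta_k)-E(y_{k+1})$. This polynomial has degree at most four, and $0\le P_k\le\varepsilon_k$ on $[0,1]$. By equivalence of norms, $|P_k(t)|\le C\varepsilon_kt^4$ for $t\ge1$, with $C$ absolute.

At $t=2\varrho/\|\zeta_k\|_\alpha\ge1$, the choice of $\varrho$ gives $P_k(t)\ge1$. Hence $\|\zeta_k\|_\alpha^4\le C(2\varrho)^4\varepsilon_k\to0$. It follows that $\beta_k\to0$, so $(w_k)$ is bounded, and the series in (18) diverges again.

Therefore $E(y_k)\to0$, and (11) concludes the proof. □

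To state the results of this section together, we name their conclusions.

**Definition 2.** Problem (3) has *property* (P) if the following hold.

1. It has a unique solution $\bar y$, and $\sqrt{2E(y)}\le14\|\nabla E(y)\|_\alpha$ for all $y\in V$. In particular, $\bar y$ is the only critical point of $E$.
2. For every $y_0\in V$, the sequence (17) converges strongly to $\bar y$.
3. For every $y_0\in V$, the sequence (16) converges strongly to $\bar y$, quadratically after at most $C\gamma^2E(y_0)$ iterates. Here $C=C(6/7)$ is the absolute constant of Proposition 3.

It has *property* (Q) *at* $y_0$ if the unmodified algorithm (5), started at $y_0$, is well defined and converges quadratically with the bound (15).

**Theorem 1.** *If (3) has a solution $\bar y$ with $\kappa(\bar y)\le6/7$, then (P) holds. Moreover, (P) holds together with (Q) at $y_0\in V$ in each of the following cases:*

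*(a) $y_0=z:=\mathcal A^{-1}(f+\alpha g)$ is the Stokes solution, and $\sigma(z)\le3/10$;*

*(b) some solution satisfies $\sigma(\bar y)\le1/10$, and $\sigma(y_0)\le1/10$;*

*(c) some solution satisfies $\kappa(\bar y)+4\sigma(y_0-\bar y)\le1/2$.*

*Proof.* For $\kappa\le6/7$ we have $\theta\ge3-7/\sqrt{13}>1$. So (P) follows from Lemma 1 and Propositions 1, 3 and 4.

In cases (b) and (c), both $\kappa(\bar y)\le6/7$ and (14) are immediate. In case (a), $\mathcal F(z)=B(z,z)$. For any solution $\bar y$, (10) and (11) then give
$$\sigma(\bar y-z)\le\frac{\sigma(z)^2}{1-\sigma(z)}\le\frac9{70}. \tag{19}$$
Thus $\sigma(\bar y)\le3/7$, so that $\kappa(\bar y)\le6/7$ and $\tau(\bar y)+4\sigma(z-\bar y)\le66/70$. In all three cases, Proposition 2 gives (Q). □

### 2.3 Additional comments

1) Fix $f\in V'$ and $g\in V$, and let $\alpha\to\infty$. Then $\gamma\to0$ and $\sigma(g)\to0$, while $\|\mathcal F(g)\|_*$ stays bounded. By (11) with $z=g$, case (b) eventually holds with $y_0=g$. We recover the convergence for large $\alpha$ of [6, Theorem 1].

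2) The constant $2\sqrt2/3$ cannot be improved by using only the relations (13). On $\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and consider
$$\mathcal F(x)=ax+b\big(1-\tfrac34x_1\big)Jx,\qquad a=\tfrac19,\quad b=\tfrac{2\sqrt2}9 .$$
The quadratic part is orthogonal to $x$, and $\|D\mathcal F(0)-I\|=2\sqrt2/3$. However, $|\mathcal F(x)|^2=|x|^2\big(a^2+b^2(1-\frac34x_1)^2\big)$ has a critical point at $(1,0)$, where it does not vanish.

3) The whole section remains valid, with the same constants, when $V$ is replaced by a closed subspace. This covers conforming, exactly divergence-free finite elements.

## 3 Application to the backward Euler scheme

At step $n$ of (2), the quantities $\sigma,\tau,\kappa,\gamma$ are computed with $\alpha=1/h_n$. We set $D^n=y^{n+1}-y^n$. Testing (2) with $2h_ny^{n+1}$ gives
$$\|y^{n+1}\|_2^2-\|y^n\|_2^2+\|D^n\|_2^2+\nu h_n\|\nabla y^{n+1}\|_2^2\le\frac{h_n}\nu\|f^n\|_{V'}^2. \tag{20}$$
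Hence every solution, on every subdivision of an interval $[0,T']\subset[0,T]$, satisfies
$$\max_n\|y^n\|_2^2\le K,\qquad \sum_n\big(\|D^n\|_2^2+\nu h_n\|\nabla y^{n+1}\|_2^2\big)\le K. \tag{21}$$

**Definition 3.** On a uniform subdivision, the scheme has *property* (U) if:

- it has exactly one solution, and $\max_{n\ge1}\sigma(y^n)\le1/10$;
- every step has property (P);
- every step has property (Q) at each $y_0\in V$ with $\sigma(y_0)\le1/10$.

The admissible guesses in the last item include $y_0=0$, and also the choice $y_0=y^n$ of [6] for $n\ge1$. If $u_0\in V$, they include $y_0=u_0$ for $\delta t$ small.

By Theorem 1(b) and induction on $n$, **(U) holds as soon as one solution of (2) satisfies $\max_{n\ge1}\sigma(y^n)\le1/10$.**

### 3.1 Two dimensional case

Put $a_{n+1}=h_n\nu^{-1}\|\nabla y^{n+1}\|_2^2$. From (8), (9) and (21),
$$\sum_na_{n+1}\le\mathcal R,\qquad \sigma(y^{n+1})^4\le8\mathcal R\,a_{n+1},\qquad \sum_n\sigma(y^{n+1})^4\le8\mathcal R^2. \tag{22}$$
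In [6], each $a_n$ is bounded by the whole sum, which forces $\mathcal R$ to be small. We show instead that the sum cannot concentrate on one step.

Extend $F$ by zero outside $(0,T)$, and define
$$\omega(\delta t)^2=\min_{\varphi\in V}\big(\|u_0-\varphi\|_2^2+\nu\delta t\|\nabla\varphi\|_2^2\big)+\frac1\nu\int_{\mathbb R}\|F(t)-F(t-\delta t)\|_{V'}^2\,dt .$$
Since $V$ is dense in $H$ and translations are continuous in $L^2$, we have $\omega(\delta t)\to0$ as $\delta t\to0$.

**Theorem 2.** *Let $d=2$, $u_0\in H$ and $F\in L^2(0,T;V')$. Property (U) holds whenever*
$$\omega(\delta t)\le10^{-6}\,\nu\,e^{-4\mathcal R}, \tag{23}$$
*and therefore for all sufficiently small $\delta t$.*

*Proof.* Let $(y^n)$ be any solution of (2). Write $\omega=\omega(\delta t)$ and $f^{-1}=0$.

*Step 1: the force.* By Jensen's inequality,
$$\frac{\delta t}\nu\sum_{n\ge0}\|f^n-f^{n-1}\|_{V'}^2\le\omega^2. \tag{24}$$
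Writing $\|f^n\|_{V'}^2$ as a telescoping sum and using the Cauchy–Schwarz inequality, we also get
$$\frac{\delta t}\nu\|f^n\|_{V'}^2\le\frac{\delta t}\nu\sum_{j=0}^n\|f^j-f^{j-1}\|_{V'}\big(\|f^j\|_{V'}+\|f^{j-1}\|_{V'}\big)\le2\omega\sqrt K.$$
Testing (2) with $y^{n+1}$ gives
$$\nu\delta t\|\nabla y^{n+1}\|_2^2\le2\sqrt K\|D^n\|_2+\frac{\delta t}\nu\|f^n\|_{V'}^2 .$$
Therefore
$$a_{n+1}\le\frac{2\sqrt{\mathcal R}}\nu\big(\|D^n\|_2+\omega\big). \tag{25}$$

*Step 2: the first increment.* The minimizer $\varphi$ in the definition of $\omega$ solves $\mathcal A\varphi=\alpha u_0$. Thus $\|\varphi\|_2\le\sqrt K$, and for the first step of (2) we have $\mathcal F(\varphi)=B(\varphi,\varphi)-f^0$. Also $\|\nabla\varphi\|_2\le\omega\sqrt{\alpha/\nu}$. By (8) and (24),
$$\tau(\varphi)\le\frac{\|\nabla\varphi\|_2}{\sqrt{2\alpha\nu}}\le\frac{\omega}{\sqrt2\,\nu}\le\frac12,\qquad \|\mathcal F(\varphi)\|_*\le\sqrt\alpha\,\omega\big(1+\sqrt{2\mathcal R}\big).$$
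Then (11) gives $\|y^1-\varphi\|_2\le2\omega(1+\sqrt{2\mathcal R})$. Since $\|\varphi-u_0\|_2\le\omega$,
$$\|D^0\|_2^2\le\big(3+2\sqrt{2\mathcal R}\big)^2\omega^2\le17(1+\mathcal R)\omega^2. \tag{26}$$

*Step 3: the other increments.* For $n\ge1$, subtracting two consecutive equations gives
$$\alpha(D^n-D^{n-1})+\nu AD^n+B(y^{n+1},D^n)+B(D^n,y^n)=f^n-f^{n-1}.$$
We test with $2\delta t\,D^n$. The term containing $y^{n+1}$ vanishes, and (8) gives
$$|\langle B(D^n,y^n),D^n\rangle|\le\sqrt2\|\nabla y^n\|_2\|D^n\|_2\|\nabla D^n\|_2 .$$
Young's inequality then yields
$$(1-2a_n)\|D^n\|_2^2\le\|D^{n-1}\|_2^2+\frac{\delta t}\nu\|f^n-f^{n-1}\|_{V'}^2. \tag{27}$$
The coefficient on the left involves $a_n$ and not $a_{n+1}$, which allows an induction.

*Step 4: induction.* Let $n\ge0$, and assume that $a_j\le1/4$ for $1\le j\le n$. Then $(1-2a_j)^{-1}\le e^{4a_j}$. By (22), (24), (26) and (27),
$$\|D^n\|_2^2\le18(1+\mathcal R)e^{4\mathcal R}\omega^2\le25e^{5\mathcal R}\omega^2.$$
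By (25) and (23), $a_{n+1}\le12e^{3\mathcal R}\omega/\nu\le1/4$. So this bound holds for all $n$. Finally, (22) gives
$$\sigma(y^{n+1})^4\le96\,e^{4\mathcal R}\,\omega/\nu<10^{-4}.\qquad\square$$

**Remark 1.** If $F\in V'$ does not depend on time, the restriction on $\delta t$ can be chosen independent of $T$. Indeed, (20) and Poincaré's inequality give $\|y^n\|_2^2\le M$, with $M$ independent of $n$ and $\delta t$. Let $\delta t\le1$ and $J=\lceil1/\delta t\rceil$, so that $1\le J\delta t\le2$.

For $n\le J$, we apply Theorem 2 on $[0,t_n]$. For $n>J$, (20) provides $j\in[n-J,n-1]$ such that $\nu\|\nabla y^j\|_2^2\le M+2\nu^{-1}\|F\|_{V'}^2$. We then apply Theorem 2 on $[t_j,t_n]$, with initial datum $y^j$. There $\mathcal R\le C$ and $\omega^2\le C\delta t$, with $C$ independent of $n$ and $\delta t$.

Condition (23) is exponential in $\mathcal R$, and it involves more than the norms of the data. Both drawbacks disappear if some steps may be shortened.

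**Theorem 3.** *Let $d=2$, $u_0\in H$ and $F\in L^2(0,T;V')$. Any subdivision of $[0,T]$ can be refined, by adding at most $8\cdot6^4\,\mathcal R^2$ nodes, in such a way that:*

- *the scheme (2) has a unique solution;*
- *every step has property (P);*
- *every step has property (Q) at its Stokes solution.*

*Proof.* Suppose that $t_n<T$ and $y^n$ have been constructed. Let $\bar h$ be the distance from $t_n$ to the next node of the given subdivision. For $h\in(0,\bar h]$, let $z_h$ be the Stokes solution for a step of length $h$. Put $s(h)=\sigma(z_h)$, computed with $\alpha=1/h$. The function $s$ is continuous.

For $\varphi\in V$, we have $s(h)\le\sigma(\varphi)+\gamma\|\mathcal A(z_h-\varphi)\|_*$. With $\gamma=2\sqrt h/\nu$, this gives
$$s(h)\le\sigma(\varphi)+\frac2\nu\Big(\|y^n-\varphi\|_2+\sqrt{\nu h}\,\|\nabla\varphi\|_2+\nu^{-1/2}\|F\|_{L^2(t_n,t_n+h;V')}\Big).$$
Letting $h\to0$, and then $\varphi\to y^n$ in $H$, shows that $s(h)\to0$ as $h\to0$.

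If $s(\bar h)\le3/10$, we take $h_n=\bar h$. Otherwise we choose $h_n<\bar h$ such that $1/4\le s(h_n)\le3/10$, and we add the node $t_n+h_n$. In both cases Theorem 1(a) applies.

At an added node, (19) gives
$$\sigma(y^{n+1})\ge\min_{1/4\le s\le3/10}\Big(s-\frac{s^2}{1-s}\Big)=\frac16 .$$
By (22), this happens at most $8\cdot6^4\mathcal R^2$ times. In particular, the construction reaches $T$. □

The added nodes are found during the time marching, by solving Stokes problems only. If $\mathcal R\le1/102$, no node is added, whatever the subdivision.

### 3.2 Three dimensional case

For $d=3$, the energy estimate is too weak for the preceding argument, and we compare the scheme with the exact solution. By (9), the relevant space is
$$X=L^8(0,T;L^4(\Omega)^3).$$
This is the Serrin class used in general domains by Farwig and Sohr [3]. It contains every strong solution $u\in L^\infty(0,T;V)$.

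Let $I_n=(t_n,t_{n+1}]$, and let $X_N\subset X$ consist of the functions that are constant on each $I_n$. The Stokes operator has an orthonormal basis of eigenfunctions in $H$. This defines $S(t)=e^{-\nu tA}$ and $R=(I+\nu\delta tA)^{-1}$ on $V'$. For $t\in I_n$, set
$$\mathcal T\psi(t)=\int_0^tS(t-s)\psi(s)\,ds,\qquad \mathcal T_N\psi(t)=\sum_{j=0}^nR^{n+1-j}\int_{I_j}\psi(s)\,ds,\qquad S_N(t)=R^{n+1}.$$

**Lemma 2.** *Let $Z=L^4(0,T;V')$ or $Z=L^{4/3}(0,T;L^2(\Omega)^3)$. The operators $\mathcal T$ and $\mathcal T_N$ are bounded from $Z$ to $X$, uniformly in $N$. For each $\psi\in Z$, $\mathcal T_N\psi\to\mathcal T\psi$ in $X$.*

*Proof.* For $\lambda>0$, $j\ge1$ and $0\le\beta\le1$,
$$\frac{\lambda^\beta}{(1+\nu\delta t\lambda)^j}\le\frac{\lambda^\beta}{1+\nu t_j\lambda}\le(\nu t_j)^{-\beta}. \tag{28}$$
Expanding in eigenfunctions and using (8), we obtain
$$\|R^j\phi\|_4\le\sqrt2(\nu t_j)^{-7/8}\|\phi\|_{V'},\qquad \|R^j\phi\|_4\le\sqrt2(\nu t_j)^{-3/8}\|\phi\|_2 .$$
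The same bounds hold for $S(t)$, with $t$ in place of $t_j$.

If $t\in I_n$, $s\in I_j$ and $j\le n$, then $|t-s|\le t_{n+1-j}\le|t-s|+2\delta t$. Hence, according to the choice of $Z$, both $\|\mathcal T\psi(t)\|_4$ and $\|\mathcal T_N\psi(t)\|_4$ are bounded by
$$C_\nu\int_0^T\frac{\|\psi(s)\|_{V'}}{|t-s|^{7/8}}\,ds\qquad\text{or}\qquad C_\nu\int_0^T\frac{\|\psi(s)\|_2}{|t-s|^{3/8}}\,ds. \tag{29}$$
By the Hardy–Littlewood–Sobolev inequality, convolution with $|t|^{-\beta}$ maps $L^p(\mathbb R)$ into $L^q(\mathbb R)$ when $1<p<q<\infty$ and $1/q=1/p+\beta-1$. So the functions (29) have $L^8$ norm at most $C\|\psi\|_Z$.

Now fix $s<t$, and let $N\to\infty$. The operators $R^{n+1-j}:V'\to V$ are uniformly bounded, by (28). They converge to $S(t-s)$ on each eigenfunction, hence strongly. For fixed $s>t$, the kernel of $\mathcal T_N$ vanishes for $N$ large. Dominated convergence, first in $s$ for almost every $t$ and then in $t$, concludes the proof. □

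The next lemma rests on the classical representation of the powers of a resolvent as averages of the semigroup.

**Lemma 3.** *If $u_0\in H$ and $S(\cdot)u_0\in X$, then $S_N(\cdot)u_0\to S(\cdot)u_0$ in $X$.*

*Proof.* Let $p_n(s)=\alpha(\alpha s)^ne^{-\alpha s}/n!$. Then
$$R^{n+1}=\int_0^\infty p_n(s)S(s)\,ds,\qquad \int_0^\infty p_n=1,\qquad \delta t\sum_{n\ge0}p_n=1.$$
By Jensen's inequality,
$$\|S_N(\cdot)\phi\|_X\le\|S(\cdot)\phi\|_{L^8(0,\infty;L^4)}\qquad\forall\phi\in H. \tag{30}$$

Since $S(t)u_0$ decays exponentially in $V$ for $t\ge T$, it belongs to $L^8(0,\infty;L^4)$. For $\phi=u_0-S(\eta)u_0$, the right-hand side of (30) therefore tends to zero as $\eta\to0$, by continuity of translations.

It remains to treat the datum $S(\eta)u_0\in V$. For this datum the functions are bounded in $V$ and converge pointwise in $V$, so dominated convergence applies. □

**Theorem 4.** *Let $d=3$ and $u_0\in H$. Assume that $F\in L^2(0,T;V')$ also belongs to $L^4(0,T;V')+L^{4/3}(0,T;L^2(\Omega)^3)$. Assume that (1) has a weak solution $u\in L^\infty(0,T;H)\cap L^2(0,T;V)$ which belongs to $X$.*

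*Then (U) holds for all sufficiently small $\delta t$. Moreover, the function $y_N\in X_N$ equal to $y^{n+1}$ on $I_n$ converges to $u$ in $X$.*

*Proof.* We adapt to the scheme the usual stability argument for mild solutions in a critical space.

*Step 1: consistency.* For any interval $I$,
$$\|B(v,w)\|_{L^4(I;V')}\le\|v\|_{L^8(I;L^4)}\|w\|_{L^8(I;L^4)}. \tag{31}$$
Testing (1) with each eigenfunction gives
$$u=S(\cdot)u_0+\mathcal TF-\mathcal TB(u,u).$$
By Lemma 2 and (31), this implies $S(\cdot)u_0\in X$.

Similarly, $y\in X_N$ takes its values in $V$ and solves (2) if and only if
$$y=S_N(\cdot)u_0+\mathcal T_NF-\mathcal T_NB(y,y). \tag{32}$$
Let $u_N\in X_N$ be the average of $u$ on each $I_n$, so that $u_N\to u$ in $X$. By Lemmas 2 and 3,
$$r_N:=S_N(\cdot)u_0+\mathcal T_NF-\mathcal T_NB(u_N,u_N)-u_N\longrightarrow0\quad\text{in }X.$$
With $y=u_N+e$, equation (32) becomes
$$(I+L_N)e=r_N-\mathcal T_NB(e,e),\qquad L_Ne:=\mathcal T_N\big(B(u_N,e)+B(e,u_N)\big). \tag{33}$$

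*Step 2: stability.* Let $C_0$ bound the norms of $\mathcal T_N:L^4(0,T;V')\to X$. Choose an integer $J$ such that $\|u\|_{L^8(I;L^4)}\le1/(8C_0)$ on every interval $I\subset[0,T]$ of length at most $2T/J$.

For $N\ge J$, the nodes $\delta t\lfloor iN/J\rfloor$, $0\le i\le J$, cut $[0,T]$ into $J$ such intervals. Denote by $|\cdot|_i$ the $L^8(L^4)$ norm on the $i$-th one. By Jensen's inequality, $|u_N|_i\le1/(8C_0)$.

The restriction of $\mathcal T_N\psi$ to $(0,t_n)$ depends only on the restriction of $\psi$ to $(0,t_n)$. Hence, by (31),
$$|L_Ne|_i\le2C_0\sum_{j\le i}|u_N|_j|e|_j\le\frac14\sum_{j\le i}|e|_j .$$
Thus $L_N$ has norm at most $1/2$ for the norm $\max_i2^{-i}|e|_i$. This norm is equivalent to that of $X$, with constants depending only on $J$. So $I+L_N$ is invertible on $X_N$, and the norm of its inverse is bounded by a constant $C_1$ independent of $N$.

*Step 3: conclusion.* For $N$ large, $4C_0C_1^2\|r_N\|_X<1$. The map
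$$e\mapsto(I+L_N)^{-1}\big(r_N-\mathcal T_NB(e,e)\big)$$
is then a contraction of the closed ball of $X_N$ of center $0$ and radius $2C_1\|r_N\|_X$. Its fixed point solves (33). This gives a solution $y_N$ of (2) with $y_N\to u$ in $X$.

Finally, by (9),
$$\max_n\sigma(y^{n+1})\le\frac{\sqrt2}{\nu^{7/8}}\Big(\max_n\|u\|_{L^8(I_n;L^4)}+\|y_N-u\|_X\Big)\longrightarrow0 .$$
Hence (U) holds for $N$ large. □

**Remark 2.** Every $F\in L^2(0,T;L^2(\Omega)^3)$ is admissible in Theorem 4. The assumptions of [6, Theorem 6] yield a solution in $L^\infty(0,T;V)$, by [6, Proposition 10], so that theorem is covered. For such forces and data of any size, Theorem 4 applies on every compact interval on which a strong solution exists.

### 3.3 Weak solutions and arbitrary time steps

We finally drop every assumption on $u$ and on $\delta t$.

**Theorem 5.** *Let $u_0\in H$, $F\in L^2(0,T;V')$ and $\delta t=T/N$. Let $(y^n)$ be any solution of (2). Denote by $N_b$ the number of steps $n\in\{1,\dots,N-1\}$ for which (P) fails, or (Q) fails at $y^n$. Then, with an absolute constant $C$,*
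$$N_b\le C\mathcal R^2\quad\text{if }d=2,\qquad N_b\le CK\nu^{-5/2}\,\delta t^{-1/2}\quad\text{if }d=3.$$

*Proof.* Let $d=2$. By Theorem 1(b), such a step requires $\sigma(y^n)>1/10$ or $\sigma(y^{n+1})>1/10$. The bound follows from (22).

Let $d=3$. We use $\|w\|_6\le C\|\nabla w\|_2$ and $\|w\|_3^2\le\|w\|_2\|w\|_6$. With Hölder's inequality and (9), they give
$$\kappa(y)^2\le\frac4\nu\|y\|_6^2\sup_{\|w\|_\alpha\le1}\|w\|_3^2\le C\gamma^2\nu\|\nabla y\|_2^2 .$$
By (10) and (21),
$$\sum_{n=1}^{N-1}\big(\kappa(y^{n+1})+4\sigma(D^n)\big)^2\le C\gamma^2\sum_{n=1}^{N-1}\big(\nu\|\nabla y^{n+1}\|_2^2+\|D^n\|_\alpha^2\big)\le C\gamma^2\alpha K.$$
By Theorem 1(c), each step counted in $N_b$ contributes more than $1/4$ to the left-hand side. Since $\gamma^2\alpha=4\nu^{-5/2}\delta t^{-1/2}$, the result follows. □

For fixed data, the proportion of exceptional steps is thus $O(\delta t)$ in 2D and $O(\sqrt{\delta t})$ in 3D, even if the flow develops singularities.

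## 4 Conclusions and perspectives

The convergence of the least-squares method for the implicit Euler scheme does not require small data. A small time step suffices for all finite energy data in 2D, and under the Serrin type assumptions of Theorem 4 in 3D. In these situations, the functional of each step has no critical point other than the solution. The algorithms (16) and (17) then converge from every initial guess.

Three questions are not settled here.

- Convergence from every initial guess is proved for (16) and (17). For the unmodified algorithm (5), it is proved only under condition (14).
- Theorem 3 has a cost polynomial in $\mathcal R$, whereas the condition (23) for uniform steps is exponential. We do not know whether the exponential is necessary.
- We do not know whether $E$ can have other critical points when $\tau(\bar y)<1$ and $\kappa(\bar y)\ge2\sqrt2/3$. The example of Section 2.3 shows that excluding them would require more than the relations (13).

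## References

1. Bristeau, M.O., Pironneau, O., Glowinski, R., Periaux, J., Perrier, P.: On the numerical solution of nonlinear problems in fluid dynamics by least squares and finite element methods. I. Comput. Methods Appl. Mech. Engrg. **17/18**, 619–657 (1979)
2. Deuflhard, P.: Newton Methods for Nonlinear Problems. Springer, Heidelberg (2011)
3. Farwig, R., Sohr, H.: The largest possible initial value space for local strong solutions of the Navier–Stokes equations in general domains. Preprint, TU Darmstadt
4. Hinder, O., Sidford, A., Sohoni, N.: Near-optimal methods for minimizing star-convex functions and beyond. In: Conference on Learning Theory (2020)
5. Hong, Y., Wirosoetisno, D.: Timestepping schemes for the 3d Navier–Stokes equations: small solutions and short times. arXiv:1410.3415
6. Lemoine, J., Münch, A.: Resolution of the implicit Euler scheme for the Navier–Stokes equation through a least-squares method. Numer. Math. (2021), doi:10.1007/s00211-021-01171-1
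7. Lemoine, J., Münch, A.: A fully space-time least-squares method for the unsteady Navier–Stokes system. arXiv:1909.05034
8. Lemoine, J., Münch, A., Pedregal, P.: Analysis of continuous $H^{-1}$-least-squares methods for the steady Navier–Stokes system. Appl. Math. Optim. (2021), hal-01774607
9. Li, B., Ma, S., Ueda, Y.: Analysis of fully discrete finite element methods for 2D Navier–Stokes equations with critical initial data. ESAIM Math. Model. Numer. Anal. **56**, 2105–2139 (2022)
10. Pedregal, P.: On a general variational framework for existence and uniqueness in differential equations. arXiv:2109.06517
11. Pollock, S., Rebholz, L., Tu, X., Xiao, M.: Analysis of the Picard–Newton iteration for the Navier–Stokes equations: global stability and quadratic convergence. arXiv:2402.12304
12. Powell, M.J.D.: A hybrid method for nonlinear equations. In: Numerical Methods for Nonlinear Algebraic Equations, pp. 87–114. Gordon and Breach, London (1970)
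13. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
14. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. Lecture Notes in Math. **1066**, pp. 122–141. Springer, Berlin (1984)
15. Temam, R.: Navier–Stokes Equations. Theory and Numerical Analysis. AMS Chelsea, Providence (2001)
16. Tone, F., Wirosoetisno, D.: On the long-time stability of the implicit Euler scheme for the two-dimensional Navier–Stokes equations. SIAM J. Numer. Anal. **44**, 29–40 (2006)
17. Zoutendijk, G.: Nonlinear programming, computational methods. In: Integer and Nonlinear Programming, pp. 37–86. North-Holland, Amsterdam (1970)
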